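# The Price of Efficiency in Dual Approximation Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual Approximation Policy Optimization (DAPO) fits each mirror descent step by minimizing a dual Bregman divergence, and its guarantees assume that this fit succeeds. We determine exactly how well the fit can be done in polynomial time with bounded linear logits: for every mirror map and every continuous error measure, minimizing the convex envelope of the loss is optimal unless P = NP. For the negative entropy with at least three actions and logits in $[-B,B]$, the optimal approximation ratio is $\Theta(B^2/\log B)$. With unbounded logits and any mirror map on the simplex, it is NP-hard to improve noticeably on leaving the policy unchanged. The error floor of order $\sqrt\epsilon$ for DAPO-KL becomes $\sqrt\epsilon+B\epsilon$ for efficient methods, with matching upper and lower bounds.

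## 1 Introduction

Policy mirror descent (PMD) generalizes the natural policy gradient method of Kakade (2001), and its convergence in the tabular case is well understood (Agarwal et al., 2021; Xiao, 2022). With function approximation, each PMD step becomes a regression problem for the actor. Approximate Mirror Policy Optimization (AMPO) of Alfano et al. (2023) uses the squared loss for this regression. DAPO, proposed by Xiong, Fazel and Xiao (2024), uses the Bregman divergence of the conjugate mirror map. That choice recovers the actor losses of MDPO (Tomar et al., 2022) and SAC (Haarnoja et al., 2018).

However, the analysis of DAPO assumes that a parameter with small loss is *found* in every iteration. For AMPO with linear logits, least squares finds such a parameter whenever one exists. The dual Bregman loss is generally nonconvex even for linear logits, so existence and computation may come apart.

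In this paper, we measure this gap for all polynomial-time algorithms. We first show that, for every mirror map on the simplex and every step size, it is NP-hard to tell whether the actor loss can be made almost zero or can hardly be reduced at all.

We then bound the logits and find the exact threshold of tractability. A single linear program, which minimizes the convex envelope of the loss, is optimal for all continuous error measures at once. Its approximation ratio equals one for all logit bounds only when the conjugate mirror map is quadratic. For DAPO-KL with at least three actions, the ratio is $\Theta(B^2/\log B)$.

Finally, we return to convergence. The error floor of Xiong et al. (2024) is multiplied by a bound $C_\rho$ on two policy ratios, one of which compares consecutive policies. For constant step sizes, we show that DAPO-KL does not need that ratio. An efficient method pays for it only through an additive term of order $\epsilon\log C_\rho$, and this term cannot be removed unless P = NP.

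Our reductions use the Smooth Label Cover subspace of Guruswami et al. (2016) and Briët et al. (2017). We use it to hide an arbitrary distribution of logits behind its mean, which is why convex envelopes appear. Appendix A discusses earlier work.

## 2 Preliminaries

### 2.1 Markov Decision Processes

Consider an MDP with finite state space $\mathcal S$, $A$ actions, costs $c_s\in[0,1]^A$ and discount factor $\gamma$. Let $H=1/(1-\gamma)$ and let $\Delta$ be the simplex in $\mathbb R^A$. We write $V^\pi_\rho$, $Q^\pi_s\in[0,H]^A$ and $d^\pi_\rho$ for the discounted cost, the Q-values and the discounted state-visitation distribution. We have $d^\pi_\rho\ge\rho/H$ and the performance difference lemma (Kakade and Langford, 2002):

$$V^\pi_\rho-V^{\pi'}_\rho=H\,\mathbb E_{s\sim d^\pi_\rho}\langle Q^{\pi'}_s,\pi_s-\pi'_s\rangle.\tag{1}$$

We call an MDP *absorbing* if every action leaves the state unchanged. In that case $d^\pi_\rho=\rho$, $V^\pi_\rho=H\,\mathbb E_{s\sim\rho}\langle c_s,\pi_s\rangle$, and $Q^\pi_s-c_s$ is a multiple of $\mathbf 1$. Our hard MDPs are absorbing, so they involve neither exploration nor distribution mismatch. The critic is exact throughout.

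### 2.2 Mirror Maps and the Actor Problem

A *mirror map* is a closed convex function $\Phi$ whose conjugate $\Phi^*$ is finite and differentiable on $\mathbb R^A$. The loss of logits $f$ against a target $g$ is the continuous, nonnegative function

$$\ell(g,f)=D_{\Phi^*}(g,f)=\Phi^*(g)-\Phi^*(f)-\langle\nabla\Phi^*(f),g-f\rangle.$$

In iteration $k$, DAPO sets $\nu=d^{(k)}_\rho$ and $g_s=\nabla\Phi(\pi^{(k)}_s)-\eta Q^{(k)}_s$, and approximately solves the *actor problem*

$$\min_{\theta\in\Theta}\ L(\theta)=\mathbb E_{s\sim\nu}\,\ell(g_s,f^\theta_s).\tag{2}$$

We call $\Phi$ a *simplex map* if it is strictly convex, finite on the relative interior of $\Delta$, and infinite outside $\Delta$. The policy is then $\pi^\theta_s=\nabla\Phi^*(f^\theta_s)$, and the current logits serve as the subgradient $\nabla\Phi(\pi^{(k)}_s)$. Fenchel's equality gives

$$\ell(g,f)=\Phi^*(g)+\Phi(\pi)-\langle\pi,g\rangle,\qquad\pi=\nabla\Phi^*(f).\tag{3}$$

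This loss is unchanged when a multiple of $\mathbf 1$ is added to either argument.

**Example 2.1.** DAPO-$L_2$ has $\Phi^*(f)=\frac12\|f\|_2^2$, and DAPO-KL$^*$ has $\Phi^*(f)=\sum_ae^{f_a}$. DAPO-KL uses the negative entropy on $\Delta$, a simplex map with $\ell(g,f)=D_{\rm KL}(\mathrm{softmax}(f)\,\|\,\mathrm{softmax}(g))$. The negative Tsallis entropies and the log-barrier on $\Delta$ are also simplex maps.

We study linear logits $f^\theta_{s,a}=\langle\varphi_{s,a},\theta\rangle$. The input is given explicitly by rational numbers, with $\Theta$ described by linear constraints. The map $\Phi$, the quantities $A,B,\eta,\gamma$ and all accuracy parameters are fixed constants. An algorithm must return a parameter in $\Theta$.

## 3 The Complexity of Dual Function Approximation

### 3.1 Unbounded Logits

Starting from $\theta^{(0)}=0$, the actor can achieve the loss $L(0)$ by not moving. In the worst case, no efficient algorithm does noticeably better.

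**Theorem 3.1 (No Efficient Progress).** *Let $A=2$, let $\Phi$ be any simplex map, and fix $\eta,\delta>0$. Given an absorbing MDP with uniform $\rho$ and linear logits with $\Theta=\mathbb R^d$, let $L$ be the actor loss of the first iteration from $\theta^{(0)}=0$. It is NP-hard to distinguish the following cases.*

- *YES: $\inf_\theta L(\theta)\le\delta$ and $\inf_\theta V^{\pi^\theta}_\rho\le\delta H$.*
- *NO: every $\theta$ satisfies $L(\theta)\ge L(0)-\delta$ and $|V^{\pi^\theta}_\rho-H/2|\le\delta H$.*

*On all instances of the reduction, $L(0)=\frac12\sum_{a=1}^2\ell(-\eta e_a,0)$, which does not depend on $\delta$.*

For DAPO-KL, $L(0)=\log\cosh(\eta/2)$. The proof is given in Appendix C.1. It rests on the fact that the loss of every simplex map grows sublinearly in the logits. Errors of size $M$ on a fraction $1/M$ of the states are therefore almost free, although they are large enough to cancel the signal from all other states.

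### 3.2 The Exact Threshold for Bounded Logits

Fix an integer $B\ge1$ and let $\mathcal B=[-B,B]^A$. An instance of (2) is *$B$-bounded* if $\Theta$ is a nonempty polytope and $g_s,f^\theta_s\in\mathcal B$ for all $s$ and all $\theta\in\Theta$. The convex envelope of the loss on $\mathcal B$ is

$$\bar\ell(g,f)=\inf\{\mathbb E\,\ell(g,Z):\ Z\text{ is finitely supported in }\mathcal B,\ \mathbb EZ=f\}.$$

We judge the output by $\mathbb E_{s\sim\nu}h(g_s,f^\theta_s)$, where $h:\mathcal B^2\to\mathbb R$ is any continuous function. For example, $h$ may be $\ell$ itself or the total variation distance between the two policies. Define

$$\Gamma_h(\epsilon)=\sup\{\mathbb E\,h(G,F):\ \mathbb E\,\bar\ell(G,F)\le\epsilon\},$$

where $(G,F)$ ranges over finitely supported random pairs in $\mathcal B^2$.

> **Algorithm 1: Convexified actor step with tolerance $\omega$**
>
> 1. Fix a rational product grid $\mathcal N$ that divides $\mathcal B$ into cells, and a rational table $\hat\ell$ on $\mathcal N^2$. Choose them so that $|\hat\ell(g',z)-\ell(g,f)|\le\omega/2$ whenever $g'$ and $z$ are corners of cells containing $g$ and $f$, respectively.
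> 2. Round each $g_s$ to a corner $g'_s$ of its cell.
> 3. Minimize $\sum_s\nu_s\sum_{z\in\mathcal N}\mu_s(z)\hat\ell(g'_s,z)$ over $\theta\in\Theta$ and distributions $\mu_s$ on $\mathcal N$, subject to $\sum_z\mu_s(z)z=f^\theta_s$ for all $s$. Return $\theta$.

The grid and table exist by uniform continuity and do not depend on the instance. Step 3 is therefore a linear program of polynomial size.

**Theorem 3.2 (Optimality of the Convex Envelope).** *Fix a mirror map, a continuous $h$, and $\epsilon,\delta>0$. Consider $B$-bounded instances with $\min L\le\epsilon$.*

*(a) For sufficiently small $\omega$, Algorithm 1 returns $\theta$ with $\mathbb E_\nu h(g_s,f_s^\theta)\le\Gamma_h(\epsilon)+\delta$.*

*(b) Unless P = NP, no polynomial-time algorithm always returns $\theta$ with $\mathbb E_\nu h(g_s,f_s^\theta)\le\Gamma_h(\epsilon)-\delta$.*

Taking $h=\ell$ identifies the best approximation ratio. Let

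$$\kappa_B=\inf\{c\ge1:\ \ell\le c\,\bar\ell\text{ on }\mathcal B^2\}\in[1,\infty].$$

**Corollary 3.3.** *If $\kappa_B<\infty$, then for every $\delta>0$ one can achieve $L(\theta)\le\kappa_B\min L+\delta$ in polynomial time on $B$-bounded instances. For each $c\in[1,\kappa_B)$, there is a $\delta>0$ for which achieving $L(\theta)\le c\min L+\delta$ is NP-hard. Moreover, $\kappa_B=1$ for all $B$ if and only if $\Phi^*$ is a polynomial of degree at most two.*

Both results are proved in Appendix C.2.

### 3.3 Instantiations

**DAPO-$L_2$.** Here $\kappa_B=1$. This is the variant that coincides with AMPO.

**DAPO-KL$^*$.** We have $\ell(0,-e_1)=1-2/e$ and $\ell(0,-Be_1)\le1$. Hence $\bar\ell(0,-e_1)\le1/B$ and $\kappa_B\ge B/4$.

**DAPO-KL.** The ratio grows almost quadratically, as we prove in Appendix C.3.

**Theorem 3.4 (Approximation Ratio of DAPO-KL).** *For the negative entropy on $\Delta$ and any fixed $A\ge3$, we have $\kappa_B=\Theta(B^2/\log B)$ as $B\to\infty$.*

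**Remark 3.5.** For a simplex map, every $B$-bounded instance is an actual DAPO step. Given any $\theta^{(0)}\in\Theta$, take the absorbing MDP with $\rho=\nu$ and $c_s=(f_s^{\theta^{(0)}}-g_s+2B\mathbf 1)/(4B)$, and set $\eta=4B$.

### 3.4 Consequences for MDPO and SAC

MDPO with softmax policies has the same actor problem as DAPO-KL, so the results above apply to it. In an absorbing MDP, the target of SAC at temperature $1/\eta$ is proportional to $\exp(-\eta c_s)$, whatever the current policy. On the instances of Theorem 3.1, every SAC actor step is thus the hard problem. This holds at every temperature, however strong the regularization.

## 4 Convergence Analysis

We now consider log-linear policies in a general MDP, with a constant step size $\eta$. Let $\tilde\pi^{(k)}_s\propto\pi^{(k)}_s\exp(-\eta Q^{(k)}_s)$ be the exact PMD step, and let $L_k$ be the DAPO-KL loss in iteration $k$. Besides DAPO-KL, we analyze the *hinge update*. It chooses $\theta^{(k+1)}$ to minimize, up to additive error $\sqrt\epsilon$,

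$$\mathbb E_{s\sim d^{(k)}_\rho}J(\tilde\pi^{(k)}_s,\pi^\theta_s),\qquad J(q,p)=\sum_aq_a\Big(\log\frac{q_a}{p_a}\Big)_+.\tag{4}$$

Since $-\log\pi^\theta_{s,a}$ is convex in $\theta$, this is a convex program. The ellipsoid method solves it in polynomial time over a polytope, even one of exponentially large diameter.

Fix a comparator $\pi^\star$. The following assumptions are made for all $k$, along the iterates of the method in question.

- **(A1)** $L_k(\theta^{(k+1)})\le\epsilon$.
- **(A1′)** Some $\bar\theta\in\Theta$, which may depend on $k$, satisfies $L_k(\bar\theta)\le\epsilon$ and $\tilde\pi^{(k)}\le e^B\pi^{\bar\theta}$ entrywise.
- **(A2)** $d^\star_\rho\le\vartheta\, d^{(k)}_\rho$ and $d^{(k+1)}_{d^\star_\rho}\le\vartheta\, d^{(k)}_\rho$.
- **(A3)** $\pi^\star\le C\pi^{(k+1)}$ entrywise.

Assumptions (A1), (A2) and (A3) are adapted from Xiong et al. (2024), with $\epsilon=\eta\epsilon_{\rm actor}$. Assumption (A1′) asks only that a good parameter exist. In it, $B$ bounds a log-ratio, and logits and targets in $[-B/4,B/4]$ suffice. Xiong et al. also assume $\pi^{(k)}\le C_\rho\pi^{(k+1)}$. Together with (A1), that gives (A1′) with $B=\log C_\rho+\eta H$.

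**Theorem 4.1 (Error Floors).** *Suppose (A2) and (A3) hold, and let $D_0^\star=\mathbb E_{s\sim d^\star_\rho}D_{\rm KL}(\pi^\star_s\|\pi^{(0)}_s)$. Then*

$$\frac1K\sum_{k=0}^{K-1}\big(V^{(k)}_\rho-V^\star_\rho\big)\le\frac HK\Big(\frac{D^\star_0}\eta+H\Big)+\vartheta H\Big(\frac C\eta+H^2\Big)\mathcal E.$$

*Here $\mathcal E=\sqrt{\epsilon/2}$ for DAPO-KL under (A1), and $\mathcal E=3\sqrt\epsilon+4B\epsilon$ for the hinge update under (A1′).*

The extra term $B\epsilon$ is unavoidable for efficient algorithms, whether or not they are based on mirror descent.

**Theorem 4.2 (Lower Bound on the Efficient Error Floor).** *Fix $\eta=1$, a rational $\epsilon\in(0,1)$ and an integer $B\ge8$. Consider two-action instances with $\Theta=\mathbb R^d$ and a comparator $\pi^\star$ such that:*

- *$\pi^\star$ is a limit of log-linear policies;*
- *DAPO-KL and the hinge update each have a run from $\theta^{(0)}=0$ that satisfies their assumptions in Theorem 4.1, with $\vartheta=1$ and $C=2$.*

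*Unless P = NP, no polynomial-time algorithm, given the MDP and the features, always returns $\theta$ with*

$$V^{\pi^\theta}_\rho-V^\star_\rho\le\frac H8\min\{1,B\epsilon\}.$$

The proofs are given in Appendix D.

**Remark 4.3.** The term $\sqrt\epsilon$ is needed regardless of computation. Take one state with costs $(0,\sqrt\epsilon)$ and zero features, and let $\pi^\star$ be optimal. At $\eta=1$ the loss is $\log\cosh(\sqrt\epsilon/2)\le\epsilon$, while the only available policy has gap $H\sqrt\epsilon/2$. So for $\eta=1$ and fixed $H$, $\vartheta$ and $C\ge2$, the efficient floor is $\Theta(\min\{1,\sqrt\epsilon+B\epsilon\})$.

## 5 Conclusions

In the worst case, an efficient algorithm can get from the dual Bregman loss exactly what its convex envelope provides. For DAPO-KL, this costs a factor $\Theta(B^2/\log B)$ in the loss and an additive term of order $B\epsilon$ in the error floor.

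Our lower bounds concern algorithms that return a policy in the given class, as the DAPO actor does. They leave open how much can be gained by returning a policy from a larger class. Another open question is the efficient floor under geometrically growing step sizes.

## A Related Work

**PMD with inexact actors.** Alfano et al. (2023), Xiong et al. (2024) and Sherman et al. (2025) assume that the actor subproblem is solved to a given accuracy. Schlisselberg et al. (2025) study how such errors propagate in online mirror descent. Huang et al. (2026) count gradient steps in a softmax-linear contextual bandit model and prove a lower bound for REINFORCE. Our question is which accuracy any efficient solver can reach when the class is slightly misspecified.

**Nonconvex policy objectives.** Chen et al. (2019) show that expected reward can have exponentially many local optima over log-linear policies, and they propose a convex surrogate. Lazić et al. (2021) compare such surrogates with MDPO. Banijamali et al. (2018) prove that optimizing over mixtures of given policies is NP-hard. These results do not give approximation thresholds for the actor loss.

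**Halfspaces and robust regression.** It is NP-hard to find a halfspace that beats random guessing, even when an almost perfect one exists (Guruswami and Raghavendra, 2009; Feldman et al., 2012). The statement about values in Theorem 3.1 is essentially this result. The statement about losses, at a fixed step size and for every simplex map, needs more. The planted logits must fit the targets on most states, and their errors must have size $M$ and frequency $O(1/M)$. The same relation makes Theorem 4.2 tight. Clarkson et al. (2019) prove constant-factor hardness for Tukey regression. Ben-David et al. (2012) show that the hinge loss is essentially optimal for classification among convex surrogates, whereas Theorem 3.2 compares against all polynomial-time algorithms.

**Optimal relaxations.** Theorem 3.2 is in the spirit of Raghavendra (2008), who shows under the Unique Games Conjecture that one relaxation is optimal for every constraint satisfaction problem. The combination of a Smooth Label Cover subspace with a central limit theorem comes from Guruswami et al. (2016) and was developed by Briët et al. (2017). Lemma B.2 follows their decoding argument. We measure each block against its own norm, so that unbounded parameters are allowed.

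## B Smooth Label Cover and Flat Subspaces

A Label Cover instance consists of a regular graph $(\mathcal V,E)$ and a map $p_{e,v}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $i:\mathcal V\to[R]$ *satisfies* $e=\{u,v\}$ if $p_{e,u}(i(u))=p_{e,v}(i(v))$. The following theorem of Guruswami et al. (2016) builds on Khot (2002). We use the form stated by Briët et al. (2017).

**Theorem B.1 (Smooth Label Cover).** *For every $\zeta>0$ there is an integer $t$ such that, for every $\lambda>0$, there are $R,R'$ with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\zeta$. This holds for instances such that:*

1. *for every $v$ and all labels $i\ne i'$, at most a fraction $\lambda$ of the edges $e$ at $v$ have $p_{e,v}(i)=p_{e,v}(i')$;*
2. *every fiber $p_{e,v}^{-1}(j)$ has at most $t$ elements;*
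3. *every set containing a fraction $\beta$ of the vertices spans at least a fraction $\beta^2/2$ of the edges.*

Write $\theta\in\mathbb R^{\mathcal V\times[R]}$ in blocks $\theta_v\in\mathbb R^R$. Call a block *$\tau$-flat* if $\|\theta_v\|_\infty\le\tau\|\theta_v\|_2$. In particular, the zero block is flat.

**Lemma B.2 (Flat Subspaces).** *For every $\tau\in(0,1)$ there is an $R$ such that, given a rational subspace $\mathcal W\subseteq\mathbb R^{\mathcal V\times[R]}$, it is NP-hard to distinguish the following cases.*

- *YES: $\mathcal W$ contains a vector $\theta^\star$ whose blocks are standard basis vectors, $\theta^\star_v=e_{i(v)}$.*
- *NO: for every $\theta\in\mathcal W$, at least a fraction $1-\tau$ of the blocks are $\tau$-flat.*

*Proof.* Apply Theorem B.1 with $\zeta=\tau^6/128$ and then $\lambda=\tau^6/(1024t^4)$. Define $\mathcal W$ by

$$\sum_{i\in p_{e,u}^{-1}(j)}\theta_{u,i}=\sum_{i\in p_{e,v}^{-1}(j)}\theta_{v,i}\qquad\text{for all }e=\{u,v\}\in E,\ j\in[R'].\tag{5}$$

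A labeling that satisfies all edges gives $\theta^\star\in\mathcal W$. For the other case, suppose that the set $U$ of non-flat blocks of some $\theta\in\mathcal W$ has density greater than $\tau$. We construct a labeling that satisfies more than a fraction $\zeta$ of the edges.

***Step 1.*** For $v\in U$, define

$$I_v=\{i:|\theta_{v,i}|\ge\tau\|\theta_v\|_2/2\},\qquad I'_v=\{i:|\theta_{v,i}|\ge\tau\|\theta_v\|_2/(4t)\}.$$

Then $1\le|I_v|\le4/\tau^2$ and $|I'_v|\le16t^2/\tau^2$. Call an edge $e$ *bad* if $p_{e,v}$ is not injective on $I'_v$ for some endpoint $v\in U$. By property 1 and a union bound over endpoints and pairs of labels, the fraction of bad edges is at most $\lambda(16t^2/\tau^2)^2=\tau^2/4$. By property 3, at least a fraction $\tau^2/4$ of all edges lie inside $U$ and are not bad.

***Step 2.*** Take such an edge $e=\{u,v\}$, with endpoints named so that $\|\theta_u\|_2\ge\|\theta_v\|_2$. Let $i\in I_u$ maximize $|\theta_{u,i}|$, and let $j=p_{e,u}(i)$. All other labels in the fiber of $j$ at $u$ lie outside $I'_u$. By property 2, the left side of (5) has absolute value at least

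$$\tfrac34\tau\|\theta_u\|_2\ge\tfrac34\tau\|\theta_v\|_2.$$

On the right side, at most one label lies in $I'_v$, and the others contribute at most $\tau\|\theta_v\|_2/4$ in absolute value. Hence some $i'\in I_v$ has $p_{e,v}(i')=j$.

***Step 3.*** Label each $v\in U$ independently and uniformly from $I_v$, and label the other vertices arbitrarily. Each edge from Step 2 is satisfied with probability at least $\tau^4/16$. The expected fraction of satisfied edges is therefore at least $\tau^6/64>\zeta$. ∎

## C Analysis of the Actor Problem

### C.1 Proof of Theorem 3.1

**Lemma C.1 (Sublinear Growth).** *For a simplex map, any $g$ and any action $a$, we have $\ell(g,te_a)=o(t)$ and $\nabla\Phi^*(te_a)\to e_a$ as $t\to\infty$.*

*Proof.* The point $\pi=\nabla\Phi^*(te_a)$ maximizes $t\pi_a-\Phi(\pi)$. Fix $\lambda>0$ and a relative interior point $u$ of $\Delta$ with $u_a\ge1-\lambda$. Comparing $\pi$ with $u$ gives

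$$\Phi(\pi)+t(1-\pi_a)\le\Phi(u)+\lambda t.$$

Since $\Phi$ is bounded below and $\lambda$ is arbitrary, $\Phi(\pi)=o(t)$ and $\pi_a\to1$. Now apply (3). ∎

*Proof of Theorem 3.1.* We first choose a large integer $M$, and then a small $\tau$. Take $\mathcal W$ from Lemma B.2.

***Step 1 (construction).*** Let $Z$ equal $1$ with probability $M/(M+1)$ and $-M$ otherwise. Then $\mathbb EZ=0$, $\mathbb EZ^2=M$ and $\mathbb E|Z|^3\le M^2$.

The states of the absorbing MDP are the triples $s=(v,z,y)$. Under $\rho$, the components are independent, $v\in\mathcal V$ and $y\in\{1,2\}$ are uniform, and $z$ consists of $R$ independent copies of $Z$. Using $M$ distinct symbols for the value $1$ makes $\rho$ uniform on $2|\mathcal V|(M+1)^R$ states. Set

$$c_s=e_y,\qquad f^\theta_s=-X e_y,\qquad X=\langle\theta_v,z\rangle,\qquad\theta\in\mathcal W.$$

In a basis of $\mathcal W$, this is an unconstrained linear class. Up to a multiple of $\mathbf 1$, the first target is $g_s=-\eta e_y$. This gives the stated value of $L(0)$.

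***Step 2 (YES case).*** Call $s$ *regular* if $z_{i(v)}=1$, and *exceptional* otherwise. Exceptional states have total mass $1/(M+1)$. The parameter $\eta\theta^\star$ has logits $-\eta e_y$ on regular states and $\eta Me_y$ on exceptional states. Thus

$$L(\eta\theta^\star)\le\frac{\max_y\ell(-\eta e_y,\eta Me_y)}{M+1},$$

which tends to zero as $M\to\infty$ by Lemma C.1. By the same lemma, the value of the policy with parameter $T\theta^\star$ tends to $H/(M+1)$ as $T\to\infty$. A large $M$ therefore gives both YES claims.

***Step 3 (NO case).*** Let $\sigma(x)$ be the probability of action 1 when $f_1-f_2=x$. This function takes values in $[0,1]$, and it is nondecreasing because $\Phi^*$ is convex. The expected one-step cost is $\sigma(-X)$ if $y=1$ and $1-\sigma(X)$ if $y=2$. Hence

$$V^{\pi^\theta}_\rho/H=\tfrac12-\tfrac12\mathbb E[\sigma(X)-\sigma(-X)].\tag{6}$$

Condition on a vertex $v$ whose block is flat and nonzero. Let $Y$ be a centered Gaussian with the same variance as $X$. By the Berry–Esseen theorem, with its absolute constant $C_0$, the probabilities that $X$ and $Y$ assign to any half-line differ by at most

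$$C_0\frac{M^2\sum_i|\theta_{v,i}|^3}{(M\|\theta_v\|_2^2)^{3/2}}\le C_0\tau\sqrt M.$$

Integrating over the level sets of $\sigma$ shows that both $\mathbb E\sigma(X)$ and $\mathbb E\sigma(-X)$ are within $C_0\tau\sqrt M$ of $\mathbb E\sigma(Y)$. Zero blocks contribute nothing to the expectation in (6), and non-flat blocks have mass at most $\tau$. So every $\theta$ satisfies

$$|V^{\pi^\theta}_\rho/H-1/2|\le\tau(C_0\sqrt M+1).\tag{7}$$

Finally, $\pi^{(0)}_s=\nabla\Phi^*(0)$ minimizes $\Phi$, and its value is $H/2$ by (6). Then (3) gives

$$L(\theta)-L(0)\ge\eta\,\mathbb E_\rho\langle c_s,\pi^\theta_s-\pi^{(0)}_s\rangle\ge-\eta\tau(C_0\sqrt M+1).$$

A small $\tau$ gives both NO claims. ∎

### C.2 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* The function $\Gamma_h$ is finite on $[0,\infty)$, since $h$ is bounded and $F=G$ is feasible. Mixing random pairs shows that it is concave. It is therefore continuous on $(0,\infty)$.

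***Step 1 (the algorithm).*** Take a minimizer of $L$, and write each of its logit vectors as a convex combination of the corners of its cell. This gives a feasible point of the linear program with objective at most $\min L+\omega/2$. Every feasible point satisfies $\bar\ell(g_s,f^\theta_s)\le\sum_z\mu_s(z)\ell(g_s,z)$. Hence the output obeys

$$\mathbb E_\nu\bar\ell(g_s,f^\theta_s)\le\min L+\omega.\tag{8}$$

By the definition of $\Gamma_h$, its error is at most $\Gamma_h(\epsilon+\omega)$. Continuity proves (a).

***Step 2 (construction).*** By continuity of $\Gamma_h$ and the definition of $\bar\ell$, there are finitely many weights $w_j$ summing to one, targets $g_j\in\mathcal B$, and finitely supported random vectors $Z_j$ in $\mathcal B$ such that

$$\sum_jw_j\,\mathbb E\,\ell(g_j,Z_j)<\epsilon,\qquad\sum_jw_j\,h(g_j,\mathbb EZ_j)>\Gamma_h(\epsilon)-\delta/2.\tag{9}$$

Both inequalities are strict, so we may take all these data to be rational.

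Take $\mathcal W$ from Lemma B.2, with $\tau$ to be chosen. A state is a tuple $s=(v,j,z_1,\dots,z_R)$. Under $\nu$, the vertex $v$ is uniform, $j$ is drawn independently with probability $w_j$, and the $z_i$ are independent copies of $Z_j$. There are $O(|\mathcal V|)$ states. Set

$$g_s=g_j,\qquad f^\theta_s=\sum_i\theta_{v,i}z_i,\qquad\Theta=\{\theta\in\mathcal W:\text{ every }\theta_v\text{ is a probability vector}\}.$$

If $\Theta$ is empty, linear programming detects this, and we are in the NO case. Otherwise the instance is $B$-bounded.

***Step 3 (the two cases).*** In the YES case, $f_s^{\theta^\star}=z_{i(v)}$, so $L(\theta^\star)<\epsilon$ by (9).

In the NO case, fix any $\theta\in\Theta$. A flat block satisfies $\|\theta_v\|_2^2\le\|\theta_v\|_\infty\le\tau\|\theta_v\|_2$, so $\|\theta_v\|_2\le\tau$. Conditioned on such a $v$ and on $j$,

$$\mathbb E\|f^\theta_s-\mathbb EZ_j\|_2^2\le AB^2\tau^2.$$

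The other blocks have mass at most $\tau$. Since $h$ is bounded and uniformly continuous, Chebyshev's inequality and (9) give

$$\mathbb E_\nu h(g_s,f^\theta_s)\ge\Gamma_h(\epsilon)-3\delta/4$$

once $\tau$ is small enough in terms of $h,A,B,\delta$.

An algorithm as in (b) would thus distinguish the two cases. We run it for its allotted time, check that its output lies in $\Theta$, and evaluate the error to accuracy $\delta/10$ using a fixed table for $h$. ∎

*Proof of Corollary 3.3.* The first claim follows from (8) and $\ell\le\kappa_B\bar\ell$.

If $1\le c<\kappa_B$, choose $(g,f)$ and $\epsilon$ with $\bar\ell(g,f)<\epsilon<\ell(g,f)/c$. Then $\Gamma_\ell(\epsilon)\ge\ell(g,f)>c\epsilon$. Apply Theorem 3.2(b) with $h=\ell$ and $\delta=(\ell(g,f)-c\epsilon)/2$.

Finally, $\kappa_B=1$ for all $B$ exactly when $\ell(g,\cdot)$ is convex on $\mathbb R^A$ for every $g$. This holds when $\Phi^*$ has degree at most two. The converse is classical (see Bauschke and Borwein, 2001), and we recall the argument. As $t\to\infty$, the convex functions $f\mapsto(\ell(tu,f)-\Phi^*(tu))/t$ converge pointwise to $-\langle\nabla\Phi^*(f),u\rangle$. This limit is convex for both $u$ and $-u$, so $\nabla\Phi^*$ is affine. ∎

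### C.3 Proof of Theorem 3.4

Let $\psi(u)=ue^u-e^u+1$ and $\phi(u)=e^u-1-u$. For positive distributions $p,q$ and $u_a=\log(p_a/q_a)$,

$$D_{\rm KL}(p\|q)=\sum_aq_a\psi(u_a),\qquad D_{\rm KL}(q\|p)=\sum_aq_a\phi(u_a).$$

We compare the two divergences termwise, which is a standard method (see Sason and Verdú, 2016).

**Lemma C.2.** *The following inequalities hold.*

1. *$\psi(-x)\ge\frac14\min\{x^2,1\}$ for $x\ge0$.*
2. *$\psi(u)\le(1+u_+)\phi(u)$ for all $u$.*
3. *$\phi(u)\le16B\psi(u)$ for $u\ge-4B$ and $B\ge1$.*

*Proof.* The function $\psi(-x)=\int_0^xte^{-t}dt$ is increasing, while $\psi(-x)/x^2=\int_0^1te^{-tx}dt$ is decreasing. Both equal $1-2/e>1/4$ at $x=1$. This proves part 1.

For $t\ge0$ we have $e^t-1\le te^t\le(1+t)(e^t-1)$ and $te^{-t}\le1-e^{-t}$. Integrating gives part 2, and also $\phi\le\psi$ on $[0,\infty)$. For $u=-x<0$, part 3 follows from part 1 and $\phi(-x)\le\min\{x^2/2,x\}$. ∎

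*Proof of Theorem 3.4.* ***Step 1 (upper bound).*** Let $B\ge16$ and fix $g\in\mathcal B$. Write $q=\mathrm{softmax}(g)$, $p_z=\mathrm{softmax}(z)$ and $\Lambda(z)=D_{\rm KL}(q\|p_z)$. The function $\Lambda$ is convex. For $z\in\mathcal B$, all log-ratios $\log(p_{z,a}/q_a)$ lie in $[-4B,4B]$.

Let $Z$ be finitely supported in $\mathcal B$ with mean $f$, and put $\beta=\mathbb E\,\ell(g,Z)$. By Jensen's inequality and part 3 of Lemma C.2,

$$\Lambda(f)\le\mathbb E\Lambda(Z)\le16B\beta.$$

Let $I=\{a:\log(p_{f,a}/q_a)>\sqrt B\}$. We use part 2 of the lemma outside $I$, and $\psi(u)\le ue^u$ on $I$. This gives

$$\ell(g,f)\le(1+\sqrt B)\Lambda(f)+4Bp_f(I)\le32B^{3/2}\beta+4Bp_f(I).\tag{10}$$

We claim that $p_f(I)\le64B\beta/\log B$. This is immediate if $I$ is empty or $16B\beta\ge\frac14\log B$, so assume otherwise. The function

$$\log p_z(I)+\Lambda(z)=\log\sum_{a\in I}e^{z_a}-\langle q,z\rangle+\sum_aq_a\log q_a$$

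is convex in $z$. Using $\Lambda(f)\ge0$ and Jensen's inequality twice, we obtain

$$p_f(I)\le e^{16B\beta}\,\mathbb Ep_Z(I)\le B^{1/4}\,\mathbb Ep_Z(I).$$

The Gibbs variational inequality, applied to the function $\sqrt B\,\mathbf 1_I$, gives

$$\sqrt B\,p_z(I)\le\ell(g,z)+\log\big(1+e^{\sqrt B}q(I)\big)\le\ell(g,z)+p_f(I).$$

The last step uses the definition of $I$. Combining the two displays yields $p_f(I)\le B^{-1/4}(\beta+p_f(I))$. Hence $p_f(I)\le\beta$, which proves the claim.

Substituting into (10) and taking the infimum over $Z$ gives $\kappa_B\le32B^{3/2}+256B^2/\log B$.

***Step 2 (lower bound).*** We write vectors with three entries, the last of which is repeated $A-2$ times. For large $B$, take

$$g=(0,0,-B),\quad z^0=(0,0,-2\log B),\quad z^1=(B,-B,B/2),\quad z^2=(-B,B,B/2).$$

The target policy satisfies $B\mathbf 1_{\{a\ge3\}}\le-\log q_a\le\log A+B\mathbf 1_{\{a\ge3\}}$. Therefore

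$$\ell(g,0)\ge B/3-\log A,\qquad\ell(g,z^1)=\ell(g,z^2)\le\log A+ABe^{-B/2}.$$

At $z^0$, the first two log-ratios are nonpositive. The others are at most $B$ and carry probability at most $A/B^2$. Thus $\ell(g,z^0)\le A/B$.

Give weight $w/2$ to each of $z^1$ and $z^2$, and weight $1-w$ to $z^0$, where $w=4\log B/(B+4\log B)$. This mixture has mean zero, so $\bar\ell(g,0)=O(\log B/B)$. It follows that $\kappa_B=\Omega(B^2/\log B)$. ∎

## D Analysis of the Error Floor

### D.1 Proof of Theorem 4.1

Write $\mathrm{TV}(q,p)=\sum_a(q_a-p_a)_+$.

**Lemma D.1.** *For positive distributions, $\mathrm{TV}(q,p)\le J(q,p)$. If $q\le e^Bp$, then*

$$J(q,p)\le2\sqrt{D_{\rm KL}(p\|q)}+4B\,D_{\rm KL}(p\|q).$$

*Proof.* The first claim follows from $q_a\log(q_a/p_a)\ge q_a-p_a$. By part 1 of Lemma C.2, every $x\in[0,B]$ satisfies $x\le2\sqrt{\psi(-x)}+4B\psi(-x)$. Apply this to the positive values of $\log(q_a/p_a)$, average under $q$, and use Jensen's inequality. ∎

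*Proof of Theorem 4.1.* Fix $k$ and let $t_s=\mathrm{TV}(\tilde\pi^{(k)}_s,\pi^{(k+1)}_s)$.

***Step 1.*** Both methods satisfy $\mathbb E_{s\sim d^{(k)}_\rho}t_s\le\mathcal E$. For DAPO-KL, this follows from (A1) and the inequalities of Pinsker and Jensen. For the hinge update, Lemma D.1 and (A1′) show that the objective (4) is at most $2\sqrt\epsilon+4B\epsilon$ at $\bar\theta$. It is thus at most $3\sqrt\epsilon+4B\epsilon$ at $\theta^{(k+1)}$, and $\mathrm{TV}\le J$.

***Step 2.*** We now follow the telescoping argument of Agarwal et al. (2021) and Xiao (2022), omitting the state subscript. The three-point identity gives, for every $p\in\Delta$,

$$\eta\langle Q^{(k)},\tilde\pi^{(k)}-p\rangle\le D_{\rm KL}(p\|\pi^{(k)})-D_{\rm KL}(p\|\tilde\pi^{(k)}).\tag{11}$$

Taking $p=\pi^{(k)}$ shows that $b_s:=\langle Q^{(k)},\pi^{(k)}-\tilde\pi^{(k)}\rangle\ge0$. By (A3) and $\log x\le x-1$,

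$$D_{\rm KL}(\pi^\star\|\pi^{(k+1)})-D_{\rm KL}(\pi^\star\|\tilde\pi^{(k)})\le C\sum_a\pi^{(k+1)}_a\Big(\log\frac{\tilde\pi^{(k)}_a}{\pi^{(k+1)}_a}\Big)_+\le Ct_s.$$

Let $D^\star_k=\mathbb E_{d^\star_\rho}D_{\rm KL}(\pi^\star\|\pi^{(k)})$. Take $p=\pi^\star$ in (11) and average under $d^\star_\rho$. By (1) and (A2),

$$\frac{V^{(k)}_\rho-V^\star_\rho}H\le\mathbb E_{d^\star_\rho}b_s+\frac{D^\star_k-D^\star_{k+1}+C\vartheta\mathcal E}\eta.$$

Put $\mu=d^{(k+1)}_{d^\star_\rho}$, so that $d^\star_\rho\le H\mu$. Since $b_s\ge0$ and $Q^{(k)}\in[0,H]^A$, another use of (1) and (A2) gives

$$\mathbb E_{d^\star_\rho}b_s\le H\,\mathbb E_\mu\big[\langle Q^{(k)},\pi^{(k)}-\pi^{(k+1)}\rangle+Ht_s\big]\le V^{(k)}_{d^\star_\rho}-V^{(k+1)}_{d^\star_\rho}+H^2\vartheta\mathcal E.$$

Summing over $k<K$ proves the theorem. ∎

### D.2 Proof of Theorem 4.2

Use the MDP from Appendix C.1 with $M=B-1$, and choose $\tau$ so that the right side of (7) is at most $1/16$. Scale its initial distribution by $w=\min\{1,B\epsilon/2\}$. Put the remaining mass on a new absorbing state with zero costs and zero features. The MDP is absorbing, so (A2) holds with $\vartheta=1$ for every run.

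***Step 1 (YES instances satisfy the hypotheses).*** Let $\pi^\star$ be the limit of the policies with parameter $T\theta^\star$ as $T\to\infty$. It plays the costly action exactly on the exceptional states, which have mass $w/B$. Hence $V^\star_\rho=Hw/B\le Hw/8$.

For DAPO-KL, take $\theta^{(k)}=k\theta^\star$. The update is exact outside the exceptional states. On an exceptional state, the target logits are $(kM-1)e_y$ and the new logits are $(k+1)Me_y$. Only action $y$ has a positive log-ratio, and its target probability is at least $1/(1+e)$. The loss there is at most $\log(1+e)<2$. Thus $L_k(\theta^{(k+1)})\le2w/B\le\epsilon$, which is (A1). Every action used by $\pi^\star$ has probability at least $1/2$ under every iterate, so (A3) holds with $C=2$.

For the hinge update, take $\theta^{(k)}=0$ for all $k$. Conditioned on $(v,y)$, the target is fixed and $f^\theta_s$ has mean zero for every $\theta$. By Jensen's inequality, $\theta=0$ minimizes (4), so this is a valid run. It satisfies (A3) with $C=2$. The parameter $\bar\theta=\theta^\star$ has loss at most $\epsilon$ by the preceding paragraph. Its logits differ from the target by $0$ or $Be_y$, so (A1′) holds.

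***Step 2 (the reduction).*** Since $\min\{1,B\epsilon\}\le2w$, an algorithm as in the theorem would return a policy of value at most $3Hw/8$ on every YES instance. On a NO instance, (7) shows that every log-linear policy has value at least $7Hw/16$. The value of a given policy can be computed to any fixed accuracy in polynomial time. The algorithm would therefore distinguish the two cases of Lemma B.2. ∎
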